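\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]
\newcommand{\curl}{\operatorname{\mathbf{curl}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\be}{\bm{e}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bphi}{\bm{\phi}}

\title{A Descent Proof of Uniform Convergence for an Adaptive Multilevel Maxwell Eigensolver}
\author{Claude}
\date{Autonomous unpublished manuscript}

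\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liang, Xu and Zhang that the adaptive multilevel preconditioned Helmholtz--Jacobi--Davidson (PHJD) method converges to a simple principal Maxwell eigenvalue at a rate independent of the mesh sizes and the number of levels. The setting is theirs: edge elements on shape-regular bisection meshes of a topologically trivial Lipschitz polyhedron, a sufficiently fine coarse mesh, and a suitably damped Jacobi smoother. The idea is to follow the shifted energy of the current iterate through one multilevel sweep. The size of the corrections made in the sweep bounds the decrease of the Rayleigh quotient from below and the error from above. No error propagation operator is needed.
\end{abstract}

\section{Introduction}

The resonances of a homogeneous cavity $\Omega\subset\mathbb R^3$ with perfectly conducting walls are described, after scaling, by the Maxwell eigenvalue problem
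\[
\curl\curl\bu=\lambda\bu,\quad \operatorname{div}\bu=0\quad\text{in }\Omega,
\qquad \bm n\times\bu=0\quad\text{on }\partial\Omega .
\]
Its eigenfunctions may be singular at re-entrant edges and corners, so it is natural to discretize it by edge elements on adaptively refined meshes. Each refinement then calls for the solution of a large algebraic eigenvalue problem, whose stiffness matrix has a large kernel.

Hiptmair and Neymeyr \cite{HN} deal with this kernel by combining a multilevel preconditioned iteration with a Helmholtz projection. Liang and Xu \cite{LX} use such a projection in a two-level version of the Jacobi--Davidson method \cite{SV}. For scalar elliptic problems on adaptive meshes, Guo, Liang and Xu \cite{GLX} precondition the Jacobi--Davidson correction equation by a local multilevel sweep. Recently, Liang, Xu and Zhang \cite{LXZ} brought these ideas together in the adaptive multilevel PHJD method and established its uniform convergence. Their proof, the only one we know, splits the new error into a principal term and a remainder. It needs a contraction estimate for an error operator in an indefinite form, $L^2$ bounds for that operator and its adjoint, and separate estimates for two parts of the remainder. Several of these are obtained by reference to arguments in \cite{GLX,LX}.

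In this paper, we prove the theorem by a descent argument. Let $D$ be the size of the corrections made in one application of the preconditioner. We show that the Rayleigh quotient drops by at least a multiple of $D^2/(1+CD)^2$, and that the current error is at most a multiple of $D$. These two inequalities give the theorem, with no error operator, adjoint or remainder. We assume a simple principal eigenvalue, a fine coarse mesh, and the mesh and damping conditions of Sections 2 and 3. The input must be as accurate as the coarse eigenpair, and we show that the nested iteration guarantees this. The estimates in \cite{LXZ} contain an auxiliary parameter $\alpha^j$. We obtain them for $0<\alpha^j\le1$, the range to which the argument of \cite{LXZ} applies; Remark~\ref{rem:alpha} discusses larger values.

The ingredients have precedents. Cai, Mandel and McCormick \cite{CMM} analyze multigrid cycles with zero right-hand side and a Rayleigh quotient shift, which is how we view the preconditioner. Comparing the energy decrease with the size of the corrections is a standard technique for subspace correction methods \cite{Xu,TX}, and Chan and Sharapov \cite{CS} study such methods for the Rayleigh quotient. Testing against a stable decomposition whose coarse principal mode is small appears in \cite[Lemma 5]{GLX}. The estimate for the gradient part of the coarse correction is used in \cite{LXZ} as well. What we add is to apply these ideas to the iterate itself, so that the other estimates become unnecessary.

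Section 2 fixes the setting and collects the finite element facts that we use. Section 3 recalls the method, and Section 4 states and proves the theorem. Appendix A proves the two multilevel estimates of Section 2. Appendix B, which is not part of the proof, concerns $\alpha^j$.

\section{Model problem and preliminaries}

Let $\Omega$ be a bounded, simply connected Lipschitz polyhedron with connected boundary. On $\bm H_0(\curl;\Omega)$ set
\[
a(\bv,\bw)=(\curl\bv,\curl\bw),\qquad b(\bv,\bw)=(\bv,\bw),\qquad Rq(\bv)=\frac{a(\bv,\bv)}{b(\bv,\bv)} .
\]
Write $\|\cdot\|_a$, $\|\cdot\|_b$ for the associated (semi)norms and $\|\cdot\|_{\curl}^2=\|\cdot\|_a^2+\|\cdot\|_b^2$. We assume that the nonzero eigenvalues of $a$ relative to $b$ satisfy $\lambda_1<\lambda_2\le\cdots$, and let $\bu_1$ be a $b$-normalized principal eigenfunction.

Let $\cT_0,\dots,\cT_L$ be nested, conforming, uniformly shape-regular tetrahedral meshes generated by bisection, for instance of longest edges. Let $h_0<1$ be the mesh size of $\cT_0$. One refinement step cuts each tetrahedron into a bounded number of pieces. This usual convention, implicit in \cite{LXZ}, excludes a hierarchy consisting of $\cT_0$ and one arbitrarily fine mesh. The constant $C$ may depend on $\Omega$, on these mesh parameters and on the damping factor $\gamma$ below, but not on $L$, the mesh sizes or the iteration index. Throughout, $h_0$ is sufficiently small, independently of $L$.

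Let $V_l\subset\bm H_0(\curl;\Omega)$ be the lowest order edge element space on $\cT_l$, and let $S_l\subset H_0^1(\Omega)$ be the linear Lagrange space. The kernel of $\curl$ in $V_l$ is $\nabla S_l$. We denote its $b$-orthogonal complement by $X_l$, and the $b$-orthogonal projection of $V_l$ onto $X_l$ by $P_l$. The discrete eigenpairs in $X_l$ are $(\lambda_{i,l},\bu_{i,l})$, in increasing order and with $\|\bu_{i,l}\|_b=1$. Put $W_2^l=\operatorname{span}\{\bu_{i,l}:i\ge2\}$, and let $Q_2^l$ be the $b$-orthogonal projection onto $W_2^l$.

We use two classical results, valid on shape-regular meshes with an exponent $s\in(\frac12,1]$ depending on $\Omega$. The first is the a priori estimate \cite{BFGP,Boffi}: with a suitable choice of signs,
\begin{equation}\label{apriori}
|\lambda_{i,l}-\lambda_i|\le Ch_0^{2s}\quad(i=1,2),\qquad \|\bu_{1,l}-\bu_1\|_{\curl}\le Ch_0^s .
\end{equation}
The second \cite[Lemma 7.6]{Monk} says that the $L^2$ projection of $\bv\in X_l$ onto $\nabla H_0^1(\Omega)$ has norm at most $Ch_0^s\|\bv\|_a$. Since $\nabla S_L\subset\nabla H_0^1(\Omega)$, it gives
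\begin{equation}\label{gap}
\|\bv-P_L\bv\|_b\le Ch_0^s\|\bv\|_a\qquad\forall\,\bv\in X_l,\quad l\le L .
\end{equation}

For $1\le l\le L$, let $\cI_l$ consist of the pairs $k=(l,E)$, where $E$ is an interior edge of $\cT_l$ that is new or whose basis function has a different support than on $\cT_{l-1}$. Let $\bphi_k$ be that basis function, scaled so that $\|\bphi_k\|_a=1$. Put $\cI=\cI_1\cup\dots\cup\cI_L$. For $x\in\mathbb R^{\cI}$ write $\Phi x=\sum_kx_k\bphi_k$, and let $|x|$ be the Euclidean norm.

\begin{lemma}\label{lem:ml}
{\rm(a)} For all $x,x'\in\mathbb R^{\cI}$,
\[
\sum_{k,k'}\Big(|a(\bphi_k,\bphi_{k'})|+h_0^{-2}|b(\bphi_k,\bphi_{k'})|\Big)|x_k|\,|x'_{k'}|\le C|x|\,|x'| .
\]
In particular, $\|\Phi x\|_a\le C|x|$ and $\|\Phi x\|_b\le Ch_0|x|$.

{\rm(b)} Every $\bv\in V_L$ can be written as $\bv=\bv_0+\Phi x+\nabla p$, with $\bv_0\in X_0$, $p\in S_L$ and $\|\bv_0\|_a+|x|\le C\|\bv\|_a$.
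\end{lemma}

These are the strengthened Cauchy--Schwarz inequality and the stable decomposition of linear multigrid theory. They involve neither the shift nor the eigenvalue problem. Estimates of this kind are known for particular refinement rules \cite{HZ,CHX}. To cover longest edge bisection, we prove the lemma in Appendix A.

\section{The adaptive multilevel PHJD method}

We recall the method of \cite{LXZ}. Given the current eigenvalue approximation $\lambda^j$, define the shifted form
\[
(\bv,\bw)_{E^j}=a(\bv,\bw)-\lambda^jb(\bv,\bw),
\]
and write $\|\bv\|_{E^j}^2=(\bv,\bv)_{E^j}$ where this is nonnegative. All shifts below satisfy $0<\lambda^j\le\bar\lambda:=(\lambda_1+\lambda_2)/2$. By \eqref{apriori}, $\lambda_{2,l}-\bar\lambda\ge C^{-1}$. This and Lemma~\ref{lem:ml}(a) give
\begin{equation}\label{equiv}
\|\bw\|_{E^j}\le\|\bw\|_{\curl}\le C\|\bw\|_{E^j}\quad\forall\,\bw\in W_2^l,\qquad
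1-Ch_0^2\le\|\bphi_k\|_{E^j}^2\le1 .
\end{equation}

\subsection{Local multilevel preconditioner}

Written out in the basis functions $\bphi_k$, the preconditioner is as follows.

\begin{definition}\label{def:B}
For $\bg\in V_L$, let $\bz_1\in W_2^0$ solve $(\bz_1,\bw)_{E^j}=b(\bg,\bw)$ for all $\bw\in W_2^0$. For $l=1,\dots,L$ put
\[
\bz_{l+1}=\bz_l+\gamma\sum_{k\in\cI_l}\frac{b(\bg,\bphi_k)-(\bz_l,\bphi_k)_{E^j}}{\|\bphi_k\|_{E^j}^2}\,\bphi_k .
\]
Then $B_L^j\bg:=\bz_{L+1}$.
\end{definition}

As in \cite{LXZ}, the factor $\gamma\in(0,1)$ is chosen so that the eigenvalues of the damped Jacobi operators are at most a fixed $\omega\in(0,2)$. That is,
\begin{equation}\label{damp}
\gamma\,(\Phi x,\Phi x)_{E^j}\le\omega\sum_kx_k^2\|\bphi_k\|_{E^j}^2\qquad\text{if $x$ is supported in a single }\cI_l .
\end{equation}
A tetrahedron has six edges, so $\|\Phi x\|_a^2\le6|x|^2$ for such $x$. Hence any fixed $\gamma<1/3$ is admissible when $h_0$ is small.

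\subsection{Algorithm}

\begin{algo}\label{alg}
The input is the approximate eigenfunction $\bu^0\in X_{L-1}$ from the previous level. Set $\bu^1=P_L\bu^0/\|P_L\bu^0\|_b$, $\lambda^1=Rq(\bu^1)$ and $W^1=\operatorname{span}\{\bu^1\}$. For $j=1,2,\dots$ do the following.
\begin{enumerate}
\item[(a)] Define $\bm r^j\in V_L$ by $b(\bm r^j,\bv)=-(\bu^j,\bv)_{E^j}$ for all $\bv\in V_L$. If $\|\bm r^j\|_b<\mathtt{tol}$, return $(\lambda^j,\bu^j)$.
\item[(b)] Set $\bm t^{j+1}=P_L\big(B_L^j\bm r^j-b(B_L^j\bm r^j,\bu^j)\bu^j\big)$ and $W^{j+1}=W^j+\operatorname{span}\{\bm t^{j+1}\}$.
\item[(c)] Let $\bu^{j+1}$ minimize $Rq$ over $W^{j+1}$, with $\|\bu^{j+1}\|_b=1$, and set $\lambda^{j+1}=Rq(\bu^{j+1})$.
\end{enumerate}
\end{algo}

Since $\bu^j\in W^j\subset W^{j+1}\subset X_L$, we have $\lambda_{1,L}\le\lambda^{j+1}\le\lambda^j$.

\section{Convergence analysis}

We first state the result. The eigenvector error is $\be_L^j=-Q_2^L\bu^j$.

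\begin{theorem}\label{thm}
Under the assumptions of Section 2 and \eqref{damp}, there is a constant $C_*>2$, independent of the mesh sizes and of $L$, with the following property. Let $\theta=\sqrt{1-(2-\omega)/C_*}\in(0,1)$, fix $M>0$, and suppose that
\begin{equation}\label{input}
Rq(\bu^0)\le\lambda_1+Mh_0^{2s}.
\end{equation}
If $h_0$ is sufficiently small, then every step of Algorithm~\ref{alg} satisfies
\begin{align}
\|\be_L^{j+1}\|_{E^j}&\le(\theta+Ch_0^{2s})\,\|\be_L^j\|_{E^j},\label{vec}\\
\lambda^{j+1}-\lambda_{1,L}&\le\theta^2(\lambda^j-\lambda_{1,L}).\label{val}
\end{align}
Here $C$ may depend on $M$, and the threshold for $h_0$ on $M$ and $\omega$. If the algorithm is run on successive levels starting from $\bu_{1,0}$, with any tolerances, then \eqref{input} holds on all levels with one constant $M$.
\end{theorem}

\begin{remark}\label{rem:alpha}
Theorem 4.1 of \cite{LXZ} has $1-\alpha^j(1-\theta)+Ch_0^s$ as the factor in \eqref{vec}, and its square in \eqref{val}. Our $\theta$ is the limiting value given in \cite[Remark 4.1]{LXZ}, up to the generic constant. Since $\theta\le1-\alpha^j(1-\theta)$ for $0<\alpha^j\le1$, Theorem~\ref{thm} gives those estimates for every such $\alpha^j$.

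The number $\alpha^j$ does not occur in the algorithm. It is an undetermined parameter of the proof in \cite{LXZ}, placed there in the interval $(0,1/(1-\theta))$, and the triangle inequality (4.5) of that proof requires $\alpha^j\le1$. We do not claim the estimates for \emph{all} values in the larger interval. That reading would make the convergence factor tend to zero with $h_0$, which is false in general under \eqref{input}; see Appendix B.
\end{remark}

\subsection{Proof of the convergence result}

Fix $j$, and assume for now only that $\lambda^j\le\bar\lambda$. Write
\[
\bu=\bu^j,\qquad\lambda=\lambda^j,\qquad E=E^j,\qquad\be=Q_2^L\bu,\qquad\delta=\lambda-\lambda_{1,L}.
\]
Then $\bu=\xi\bu_{1,L}+\be$ with $\xi^2+\|\be\|_b^2=1$, and $(\bu,\bu)_E=0$ reads $\|\be\|_E^2=\delta\xi^2$. By \eqref{equiv},
\begin{equation}\label{err}
\|\be\|_E^2\le\delta=\|\be\|_E^2+\delta\|\be\|_b^2\le(1+C\delta)\|\be\|_E^2 .
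\end{equation}
Since $\delta|\xi|=\sqrt\delta\,\|\be\|_E$ and $\delta\le\bar\lambda$, we also have
\begin{equation}\label{res}
|(\bu,\bv)_E|=|(\be,\bv)_E-\delta\xi\,b(\bu_{1,L},\bv)|\le C\|\be\|_E\|\bv\|_{\curl}\qquad\forall\,\bv\in V_L .
\end{equation}

Take $\bg=\bm r^j$ in Definition~\ref{def:B} and put $\by_l=\bu+\bz_l$. The preconditioner becomes a relaxation sweep for the energy $(\by,\by)_E$, started at $\bu$:
\begin{align}
\by_1&=\bu+\bc,\quad\bc\in W_2^0,& (\bc,\bw)_E&=-(\bu,\bw)_E\quad\forall\,\bw\in W_2^0,\label{coarse}\\
\by_{l+1}&=\by_l+\sum_{k\in\cI_l}d_k\bphi_k,& d_k\|\bphi_k\|_E^2&=-\gamma\,(\by_l,\bphi_k)_E\quad\forall\,k\in\cI_l.\label{fine}
\end{align}
The sweep ends at $\by=\bu+B_L^j\bm r^j=\bu+\bc+\Phi d$. We measure its corrections by
\[
D^2=\|\bc\|_E^2+|d|^2 .
\]
The first lemma shows that the corrections lower the Rayleigh quotient.

\begin{lemma}\label{lem:descent}
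$\displaystyle\lambda-\lambda^{j+1}\ge\frac{2-\omega}{4}\Big(\frac{D}{1+CD}\Big)^2$.
\end{lemma}

\begin{proof}
We may assume $D>0$. The energy starts at $(\bu,\bu)_E=0$, and step \eqref{coarse} lowers it by $\|\bc\|_E^2$. By \eqref{damp} and \eqref{equiv}, step \eqref{fine} changes it by
\[
2(\by_l,\by_{l+1}-\by_l)_E+(\by_{l+1}-\by_l,\by_{l+1}-\by_l)_E
\le\frac{\omega-2}{\gamma}\sum_{k\in\cI_l}d_k^2\|\bphi_k\|_E^2\le-\frac{2-\omega}{2}\sum_{k\in\cI_l}d_k^2 .
\]
Hence $(\by,\by)_E\le-\frac{2-\omega}2D^2$. Since $P_L\bu=\bu$, estimate \eqref{gap} and Lemma~\ref{lem:ml}(a) give
\[
\|\by-P_L\by\|_b\le\|\bc-P_L\bc\|_b+\|\Phi d\|_b\le Ch_0^sD .
\]
The projection $P_L$ does not change the curl, so for small $h_0$
\[
(P_L\by,P_L\by)_E=(\by,\by)_E+\lambda\|\by-P_L\by\|_b^2\le-\frac{2-\omega}4D^2 .
\]
In particular $P_L\by\ne0$. Moreover, $\|P_L\by\|_b\le\|\by\|_b\le1+CD$. Finally, $P_L\by$ differs from $\bm t^{j+1}$ by a multiple of $\bu$, so it belongs to $W^{j+1}$. Therefore
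\[
\lambda^{j+1}-\lambda\le Rq(P_L\by)-\lambda=\frac{(P_L\by,P_L\by)_E}{\|P_L\by\|_b^2}\le-\frac{2-\omega}{4}\frac{D^2}{(1+CD)^2}.\qedhere
\]
\end{proof}

The second lemma shows that the corrections are small only if the error is small.

\begin{lemma}\label{lem:error}
$\|\be\|_E\le CD$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ml}(b) and \eqref{equiv},
\[
\be=\bv_0+\Phi x+\nabla p,\qquad\|\bv_0\|_a+|x|\le C\|\be\|_E .
\]
Split $\bv_0=\beta\bu_{1,0}+\bw$ with $\bw\in W_2^0$, so that $\|\bw\|_E\le\|\bv_0\|_a$. Since $\bu\in X_L$, we have $(\bu,\nabla p)_E=0$, and thus
\begin{equation}\label{three}
\|\be\|_E^2=(\bu,\be)_E=(\bu,\bw)_E+(\bu,\Phi x)_E+\beta\,(\bu,\bu_{1,0})_E .
\end{equation}
By \eqref{coarse}, the first term is at most $CD\|\be\|_E$. For the second, rewrite \eqref{fine} as
\begin{equation}\label{rewrite}
-(\bu,\bphi_k)_E=\gamma^{-1}d_k\|\bphi_k\|_E^2+(\bc,\bphi_k)_E+\sum_{k'\in\cI_1\cup\dots\cup\cI_{l-1}}d_{k'}(\bphi_{k'},\bphi_k)_E,\qquad k\in\cI_l .
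\end{equation}
Multiplying by $x_k$, summing and using Lemma~\ref{lem:ml}(a), we get $|(\bu,\Phi x)_E|\le CD|x|\le CD\|\be\|_E$.

For the third term, $b(\nabla p,\bu_1)=0$ and $b(\be,\bu_{1,L})=0$ give
\[
\beta=b(\bv_0,\bu_{1,0})=b(\bv_0,\bu_{1,0}-\bu_1)+b(\be,\bu_1-\bu_{1,L})-b(\Phi x,\bu_1).
\]
Here $\|\bv_0\|_b\le\lambda_{1,0}^{-1/2}\|\bv_0\|_a$, so $|\beta|\le Ch_0^s\|\be\|_E$ by \eqref{apriori} and Lemma~\ref{lem:ml}(a). Also $|(\bu,\bu_{1,0})_E|\le C\|\be\|_E$ by \eqref{res}. Now \eqref{three} yields
\[
\|\be\|_E^2\le CD\|\be\|_E+Ch_0^s\|\be\|_E^2,
\]
and the last term is absorbed for small $h_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
The function $t\mapsto t/(1+Ct)$ is increasing, and $\|\be\|_E^2\le\delta\le\bar\lambda$. The two lemmas and \eqref{err} therefore give
\[
\lambda^j-\lambda^{j+1}\ge\frac{2-\omega}{C}\|\be\|_E^2\ge\frac{2-\omega}{C_*}(\lambda^j-\lambda_{1,L}).
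\]
This proves \eqref{val} whenever $\lambda^j\le\bar\lambda$, with $C_*$ independent of $M$.

By \eqref{gap} and \eqref{apriori}, there is a constant $C_1$ such that
\begin{equation}\label{transfer}
Rq(P_L\bv)\le Rq(\bv)+C_1h_0^{2s},\qquad|\lambda_{1,l}-\lambda_1|\le C_1h_0^{2s}
\end{equation}
for all $l\le L$ and all $\bv\in X_l$ with $Rq(\bv)\le\bar\lambda$. Under \eqref{input} we thus have $\lambda^j\le\lambda^1\le\bar\lambda$ and $\lambda^j-\lambda_{1,L}\le(M+2C_1)h_0^{2s}$. So \eqref{val} holds for every $j$. Applying \eqref{err} at steps $j+1$ and $j$, we obtain
\[
\|\be_L^{j+1}\|_{E^j}^2\le\|\be_L^{j+1}\|_{E^{j+1}}^2\le\lambda^{j+1}-\lambda_{1,L}\le\theta^2(\lambda^j-\lambda_{1,L})\le\theta^2(1+Ch_0^{2s})\|\be_L^j\|_{E^j}^2,
\]
which gives \eqref{vec}.

It remains to verify \eqref{input} for the nested iteration. Put $M_0=3C_1/(1-\theta^2)$. We claim that $Rq(\bv)\le\lambda_1+M_0h_0^{2s}$ whenever $\bv$ is $\bu_{1,0}$ or a vector produced by step (c) on any level. This is true for $\bu_{1,0}$. Suppose that it is true for the most recent such vector $\bv$. Since $P_LP_l=P_L$ on $V_l$, the next step, on whichever level $L$ it occurs, starts from a multiple of $P_L\bv$. By \eqref{transfer} and \eqref{val}, the resulting Rayleigh quotient exceeds $\lambda_1$ by at most
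\[
\big(C_1+\theta^2(M_0+2C_1)\big)h_0^{2s}\le M_0h_0^{2s}.
\]
This proves the claim. Every input is a multiple of $P_{L-1}\bv$ for such a $\bv$, so \eqref{input} holds with $M=M_0+C_1$.
\end{proof}

\appendix

\section{The proof of Lemma \ref{lem:ml}}

By shape regularity, the tetrahedra of one mesh around a node are bounded in number and comparable in size. Two distinct tetrahedra of the hierarchy either have disjoint interiors, or one lies in the other and has at most half its volume. Comparing volumes gives the following packing property.
\begin{itemize}
\item[(P)] A ball of radius $r$ meets only a bounded number of tetrahedra of $\bigcup_l\cT_l$ whose diameter is comparable to $r$.
\end{itemize}

\begin{proof}[Proof of (a)]
Let $\Omega_k$ be the support of $\bphi_k$ and $\rho_k$ its diameter. The index $k$ is determined by its edge and $\Omega_k$. So by (P), a ball of radius $r$ meets $\Omega_k$ for only a bounded number of $k$ with $\rho_k\simeq r$. Scaling gives $|\curl\bphi_k|\le C\rho_k^{-3/2}$ and $|\bphi_k|\le C\rho_k^{-1/2}$. Hence, for $\rho_{k'}\le\rho_k$,
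\[
|a(\bphi_k,\bphi_{k'})|\le C(\rho_{k'}/\rho_k)^{3/2},\qquad
|b(\bphi_k,\bphi_{k'})|\le Ch_0^2(\rho_{k'}/\rho_k)^{5/2}.
\]
Fix $k$ and an integer $m\ge0$. The set $\Omega_k$ meets at most $C$ supports of diameter $\simeq2^m\rho_k$, and at most $C8^m$ of diameter $\simeq2^{-m}\rho_k$. Of the latter, at most $C4^m$ have $a(\bphi_k,\bphi_{k'})\neq0$. Indeed, $\curl\bphi_k$ is piecewise constant and $\int\curl\bphi_{k'}=0$, so $\Omega_{k'}$ must then meet a face of one of the tetrahedra forming $\Omega_k$. With $G_{kk'}=|a(\bphi_k,\bphi_{k'})|+h_0^{-2}|b(\bphi_k,\bphi_{k'})|$, it follows that
\[
\sum_{k'}G_{kk'}\frac{\rho_{k'}}{\rho_k}\le C\sum_{m\ge0}\Big(2^{-3m/2}2^m+4^m2^{-3m/2}2^{-m}+8^m2^{-5m/2}2^{-m}\Big)\le C .
\]
Schur's test for the symmetric matrix $G$, with weights $\rho_k$, proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
As in \cite{HZ}, we reduce to nodal elements. Let $\Pi_l$ be the edge interpolant on $\cT_l$; it preserves the curl of fields in $S_l^3$. The discrete regular decomposition of Hiptmair and Xu \cite[Lemma 5.1]{HX}, which holds on any shape-regular mesh, provides $\tilde\bv\in V_L$ and $\Psi\in S_L^3$ with
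\[
\bv-\tilde\bv-\Pi_L\Psi\in\nabla S_L,\qquad\|h^{-1}\tilde\bv\|_b+|\Psi|_{H^1}\le C\|\bv\|_a .
\]
Here $h$ is the local mesh size of $\cT_L$. Extend $\Psi$ by zero to $\mathbb R^3$.

For a node $q$ of $\cT_l$, let $r_{l,q}\in2^{\mathbb Z}$ be the largest power of two not exceeding the length of the shortest edge at $q$. It is nonincreasing in $l$, and it is comparable to the mesh size at $q$ in both $\cT_l$ and $\cT_{l-1}$. For $0\le l\le L$, define $\Psi_l\in S_l^3$ by taking as its value at an interior node $q$ the mean of $\Psi$ over the ball $B(q,r_{l,q})$. Put $\cT_{L+1}=\cT_L$ and $\Psi_{L+1}=\Psi$. For every node $q$ of $\cT_l$ and every affine field $g$,
\[
|\Psi_l(q)-g(q)|^2\le Cr^{-3}\|\Psi-g\|_{L^2(B(q,r))}^2,\qquad r=r_{l,q}.
\]
For an interior node and $l\le L$, this holds because $g$ has mean $g(q)$. In the other cases it is an inverse inequality, since $\Psi-g$ is affine on a cone with vertex $q$ and size $\simeq r$. The cone lies outside $\Omega$ if $q\in\partial\Omega$, and in an adjacent tetrahedron otherwise.

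For $1\le l\le L+1$, write $\Psi_l-\Psi_{l-1}=\sum_q\zeta_{l,q}\varphi_{l,q}$ in the nodal basis of $S_l$. The value of $\Psi_{l-1}-g$ at $q$ is a convex combination of its values at the vertices of a tetrahedron of $\cT_{l-1}$ containing $q$. Hence
\[
|\zeta_{l,q}|^2\le Cr^{-3}\inf_g\|\Psi-g\|_{L^2(B(q,Cr))}^2,\qquad r=r_{l,q}.
\]
For $l\le L$, the coefficient $\zeta_{l,q}$ vanishes unless $q$ is new or $r_{l,q}<r_{l-1,q}$. So each pair $(q,r)$ belongs to at most two nonzero coefficients. For fixed $r$, the balls $B(q,Cr)$ have bounded overlap by (P). Split $\Psi=\Psi_r^{<}+\Psi_r^{>}$ into the parts with Fourier frequencies $|\eta|\le1/r$ and $|\eta|>1/r$, and apply the second order Poincar\'e inequality to $\Psi_r^<$ on each ball. This gives
\begin{align*}
\sum_{l,q}r_{l,q}|\zeta_{l,q}|^2
&\le C\sum_{r\in2^{\mathbb Z}}\Big(r^{-2}\|\Psi_r^>\|_{L^2}^2+r^2\|\nabla^2\Psi_r^<\|_{L^2}^2\Big)\\
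&\le C\int_{\mathbb R^3}\sum_{r\in2^{\mathbb Z}}\min(r^{-2},r^2|\eta|^4)\,|\widehat\Psi(\eta)|^2\,d\eta\le C|\Psi|_{H^1}^2 .
\end{align*}
(This computation is the elementary $L^2$ case of a square function estimate of Dorronsoro \cite{Dor}.)

We now return to edge elements, using
\[
\curl\bv=\curl\Big(\Pi_0\Psi_0+\tilde\bv+\sum_{l,q}\Pi_l(\zeta_{l,q}\varphi_{l,q})\Big).
\]
Expand $\tilde\bv$ and each $\Pi_l(\zeta_{l,q}\varphi_{l,q})$ in the $a$-normalized edge basis of its own level. By scaling, the squares of the coefficients sum to at most $C\|h^{-1}\tilde\bv\|_b^2$ and $Cr_{l,q}|\zeta_{l,q}|^2$, respectively.

Each basis function that occurs lies in $V_0$ or is one of the $\bphi_k$. Indeed, bisecting a tetrahedron at an edge $E$ either removes $E$, shrinks the support of its basis function, or splits the opposite edge and leaves the function unchanged. A given $\bphi_k$ occurs only a bounded number of times, since $q$ must be an endpoint of its edge and $r_{l,q}\simeq\rho_k$. Collecting coefficients, we obtain $x$ with $|x|\le C\|\bv\|_a$ and $\curl(\bv-\Phi x)\in\curl V_0=\curl X_0$. Thus $\bv=\bv_0+\Phi x+\nabla p$ with $\bv_0\in X_0$ and $p\in S_L$. By (a), $\|\bv_0\|_a\le\|\bv\|_a+\|\Phi x\|_a\le C\|\bv\|_a$.
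\end{proof}

\section{The convergence factor need not tend to zero}

We show that, for a small fixed $\gamma$ and a large fixed $M$, there are inputs satisfying \eqref{input} whose first step has a convergence factor bounded below as $h_0\to0$. The constants in this appendix do not depend on $\gamma$ or on the fixed number $N\ge1$ below, and $\mathtt{tol}=0$.

Let $L\ge2$ and $\dim X_1\ge\dim X_0+3$. Choose $\bw\in X_1$ with $\|\bw\|_a=1$ that is $a$-orthogonal to $V_0$ and $b$-orthogonal to $\bu_{1,0}$ and $\bu_{2,0}$. Put
\[
\varepsilon=Nh_0^s,\qquad\bv=\bu_{1,0}+\varepsilon(\bu_{2,0}+\bw),\qquad\bu^0=P_{L-1}\bv .
\]
By \eqref{apriori} and \eqref{gap}, $Rq(\bu^0)\le\lambda_1+C\varepsilon^2$ and $\lambda^1-\lambda_{1,L}\le C\varepsilon^2$. Consider the linear map
\[
F(\bz)=\Big(\frac{a(\bz,\bu_{1,0})}{\lambda_{1,0}},\ \frac{a(\bz,\bu_{2,0})}{\varepsilon\lambda_{2,0}},\ \frac{a(\bz,\bw)}{\varepsilon}\Big),\qquad|F(\bz)|\le C\|\bz\|_a/\varepsilon .
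\]
Then $F(\bu^1)$ is a multiple of $(1,1,1)$, and $F(\bu_{1,L})=(1,0,0)+O(1/N)$ by \eqref{apriori}.

Use the notation of Section 4.1 with $j=1$. By \eqref{gap},
\[
(P_L\bv,\bu_{2,0})_E=\varepsilon(\lambda_{2,0}-\lambda)+\lambda\,b(\bv-P_L\bv,\bu_{2,0}-P_L\bu_{2,0})=\varepsilon(\lambda_{2,0}-\lambda)+O(h_0^{2s}).
\]
So \eqref{coarse} gives $F(\bc)\to(0,-1,0)$ as $h_0\to0$. Next, $\|\bc\|_E\le C\varepsilon$ by \eqref{err}--\eqref{coarse}. Multiplying \eqref{rewrite} by $d_k$ and summing gives $|d|\le C\gamma(\varepsilon+|d|)$, so $F(\Phi d)=O(\gamma)$ for small $\gamma$. Thus $F(\bu^2)$ lies in the plane spanned by $(1,1,1)$ and $(0,-1,0)+O(\gamma)+o(1)$.

The distance from $(1,0,0)$ to the unperturbed plane is $1/\sqrt2$. Moreover, $|b(\bu^2,\bu_{1,L})|\to1$ by \eqref{err}. Hence $|F(Q_2^L\bu^2)|\ge1/4$ once $\gamma$, $1/N$ and $h_0$ are small, which implies $\|Q_2^L\bu^2\|_a\ge\varepsilon/C$. By \eqref{equiv} and \eqref{err},
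\[
\lambda^2-\lambda_{1,L}\ge C^{-1}\varepsilon^2\ge C^{-1}(\lambda^1-\lambda_{1,L})>0 .
\]

\end{document}
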